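# Quantum message compression with worst-case optimal entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshu, Devabathini and Jain showed that an $\ell$-qubit message of max-information at most $k$ can be delivered coherently, with error $\varepsilon$, by sending $k/2+\log(1/\varepsilon)$ qubits. Their protocol uses up to about $2^k\ell/\varepsilon^2$ qubits of shared entanglement. We prove the same communication bound with $O(\ell/\varepsilon)$ shared qubits. For $k\ge1$, $\varepsilon\le1/3$ and $\ell\gg k+\log(1/\varepsilon)$, this order is optimal in the worst case. We also determine how entanglement trades against communication. With $q$ qubits sent, the worst-case entanglement is
$$\ell-q+(1+o(1))\frac{\pi}{2\varepsilon}\Big(\ell+\frac k2-2q\Big)$$
as $\varepsilon\to0$, provided that $k\geq1$, $q-k/2-\log(1/\varepsilon)\to\infty$ and $\ell+k/2-2q\gg\log(1/\varepsilon)$. The lower bound also holds for interactive protocols. We give applications to state splitting and state redistribution.

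---

A quantum message is delivered *coherently* if its correlations with a purifying system survive the transmission. State merging [2], state splitting [3] and state redistribution [4] all have this form. In the general setting, Alice $(AM)$, Bob $(B)$ and Referee $(R)$ hold a pure state $\Phi_{RAMB}$, and $M$ must end up with Bob. Write $\ell=\log|M|$ and suppose that $\mathrm I_{\max}(RB:M)_\Phi\le k$. The main theorem of [1] achieves error $\varepsilon$ with
$$\tfrac12k+\log\tfrac1\varepsilon\tag{1}$$
qubits of one-way communication, up to rounding. The protocol starts from $\lceil2^k/\varepsilon^2\rceil$ shared copies of a purified state on $M$. Its entanglement can therefore be exponential in the length of the message.

Much later work concerns the communication. The max-information can be replaced by collision quantities [8, 9], and Bob can save more by using $B$ in his decoder [6, 7].

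The entanglement is less well understood. Anshu and Jain [10] obtained (1), up to an additive $O(\log(1/\varepsilon))$, with $\mathrm{poly}(1/\varepsilon)\cdot\ell$ shared qubits. Like the earlier protocol of [5], theirs uses embezzlement. The standard embezzling state [11] takes on the order of $\ell/\varepsilon^2$ qubits to supply $\ell$ ebits within purified distance $\varepsilon$. In the other direction, Bab Hadiashar and Nayak [12] found ensembles for which communication and entanglement must add up to about $\ell$; see [13] for related trade-offs in remote state preparation. It is also known that coherent protocols can require shared states with a widely spread spectrum [14, 15]. We know of no earlier lower bound for this task that grows as $\ell/\varepsilon$.

Here we keep the communication (1) unchanged and reduce the entanglement to $O(\ell/\varepsilon)$. We then prove upper and lower bounds on the trade-off between the two resources. In the regime stated in the abstract they agree, including the constant $\pi/2$. Optimality always refers to the worst state with given $\ell$ and $k$.

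### Preliminaries

Registers are finite dimensional, logarithms are binary, and $[x]_+=\max\{x,0\}$. The fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $\mathcal P=\sqrt{1-\mathrm F^2}$. We put
$$\mathrm D_{\max}(\rho\|Z)=\min\{t:\rho\le2^tZ\},\qquad \mathrm I_{\max}(P:M)_\rho=\min_{\sigma_M}\mathrm D_{\max}(\rho_{PM}\|\rho_P\otimes\sigma_M).$$
The measured collision quantity is
$$\Gamma(X\|Z)=\sup_{H=H^\dagger}\big(2\operatorname{Tr}XH-\operatorname{Tr}ZH^2\big).$$

The *error* of a protocol is the purified distance between its output on $RAMB$ and $\Phi$. Its *communication* is the logarithm of the product of the dimensions of all registers sent. Its *entanglement* is the logarithm of the Schmidt rank of the pure state shared in advance. This includes any pairs used for superdense coding.

### Convex split with a battery

A one-way protocol can be built by writing the initial state of Bob and Referee, approximately, as a mixture of states from which Bob can recover $M$ [1]. We want such a mixture on a small register.

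Our shared state is a *battery*: a superposition of maximally entangled states of different ranks. Each eigenvector $|m\rangle$ of a weight operator $w$ is assigned a price of about $-\log w_m$ ebits. When $\operatorname{Tr}w\le1$, the message and what remains of the battery fit into the original level. Bob's random codes can then act on each level separately.

The remaining battery carries information about the price paid, and this causes an error. Sine-shaped amplitudes make that error inversely proportional to the width of the battery.

**Lemma 1 (Convex split with a battery).** Let $|\Phi\rangle_{PAM}$ be a pure state and $\rho=\Phi_{PM}$. Let $w$ be an operator on $M$ with $w\ge\mu I$, $\mu>0$ and $\operatorname{Tr}w\le1$. Suppose the observable $\log w$ has standard deviation at most $s$ in $\rho_M$. Fix $\gamma,\eta\in(0,1]$ and positive integers $n,D$. Then there exist:

- a state $\omega_E$, depending only on $\mu,s,\gamma,\eta,D$, with
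$$\log|E|\le\Big[\log\frac1{D\mu}\Big]_++\frac{\pi(s+\eta)}\gamma+2\log\frac1\eta+5;\tag{2}$$
- unit vectors $|\Omega\rangle_{PAMT'T}$ and $|\theta'\rangle_{T'T}$ with $\big\||\Omega\rangle-|\Phi\rangle|\theta'\rangle\big\|\le\gamma$;
- independent random isometries $U_1,\dots,U_n:S\to QE$, where $|Q|=D$ and the subspace $S$ contains the support of $\Omega_{MT}$.

The states
$$\tau=\frac1n\sum_{j=1}^n\operatorname{Tr}_Q\big(U_j\Omega_{PMT}U_j^\dagger\big),\qquad\xi=\rho_P\otimes\omega_E$$
satisfy the following.

(a) If $\lambda\ge4^\eta\,\Gamma(\rho\|\rho_P\otimes w)/(nD^2)$, then $\mathbb E\,\mathcal P^2(\tau,\xi)\le\lambda/(1+\lambda)$.

(b) If $D=1$ and $4^\eta\,2^{\mathrm D_{\max}(\rho\|\rho_P\otimes w)}/n\le\lambda\le1$, then $\mathbb E\,\mathcal P^2(\tau,\xi)\le(\frac12\sqrt\lambda+\lambda)^2$.

Unlike the register in the original convex split, $E$ does not grow with $n$.

### Compressing a one-way message

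**Theorem 1.** Let $\Phi_{RAMB}$ be pure, with $\log|M|=\ell$ and $\mathrm I_{\max}(RB:M)_\Phi\le k$, and let $\varepsilon\in(0,1)$. There is a one-way protocol that delivers $M$ to Bob with error at most $\varepsilon$ and has these properties.

1. Alice sends a register of dimension at most $\lceil2^{k/2}/\varepsilon\rceil$.
2. The entanglement is at most $c\,\ell/\varepsilon$ for an absolute constant $c$. As $\varepsilon\to0$ it is at most $(\pi+o(1))\ell/\varepsilon$, uniformly in $\Phi$.
3. The shared state depends only on $\ell,k,\varepsilon$.

The first property is the communication cost of [1]. In outline, the parties share a purification of $\omega$, with $P=RB$. Alice uses Uhlmann's theorem to move close to a purification of $\tau$ and sends $j$. Bob inverts $U_j$. Appendix C gives the details.

Next we allow more communication. Let $\mathrm E(\ell,k,q,\varepsilon)$ be the least entanglement that suffices for every state with $\log|M|=\ell$ and max-information at most $k$, using one-way communication $q$ and error $\varepsilon$. Here $2^\ell$ and $2^q$ are integers. The trade-off is governed by
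$$\Delta=\ell+\tfrac12k-2q.$$

**Theorem 2 (Lower bound).** Let $1\le k\le2\ell$ and $0<\varepsilon\le1/3$. There is a state with trivial $B$, $\log|M|=\ell$ and $\mathrm I_{\max}(R:M)\le k$ with the following property. Every protocol for it with total communication at most $q$ and error at most $\varepsilon$, in any number of rounds, has entanglement at least
$$\ell-q+\Big(\frac\pi{2\varepsilon}-4\Big)[\Delta-2]_+-4\log\frac1\varepsilon .$$

**Theorem 3 (Upper bound).** Let $0<\delta<\varepsilon<1$ and $k/2+\log(4/\delta)\le q\le\ell$. Then
$$\mathrm E(\ell,k,q,\varepsilon)\le\ell-q+\frac{\pi}{2(\varepsilon-\delta)}\Big[\Delta+2\log\frac4\delta\Big]_++2\log\frac1{\varepsilon-\delta}+10 .$$

At the communication of Theorem 1, we have $\Delta=\ell-k/2-2\log(1/\varepsilon)-O(1)$. So Theorem 2 shows that the order $\ell/\varepsilon$ cannot be improved when $\ell\gg k+\log(1/\varepsilon)$. With slightly more communication the constants also match.

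**Corollary 4.** Let $k\ge1$, $q\le\ell$ and $\varepsilon\le1/3$.

(i) If $\varepsilon\to0$, $q-k/2-\log(1/\varepsilon)\to\infty$ and $\Delta/\log(1/\varepsilon)\to\infty$, then
$$\mathrm E=\ell-q+(1+o(1))\frac{\pi\Delta}{2\varepsilon}.$$

(ii) If $\Delta\le-2\log(8/\varepsilon)$, then $\mathrm E=\ell-q+O(\log(1/\varepsilon))$.

Thus the behaviour changes near $q=\ell/2+k/4$. Above this point, one more qubit of communication saves one shared qubit, to leading order. Below it, the saving is about $\pi/\varepsilon$.

### Application: State splitting and state redistribution

State splitting is the case of trivial $B$. For every source state, an arbitrary shared state can be replaced by a small one at little cost in communication.

**Corollary 5.** Suppose a one-way protocol, with any amount of entanglement, splits off $C$ from $\Psi_{RAC}$ with message dimension $D$ and error $\varepsilon$. For each $\delta\in(0,1)$ there is a one-way protocol with message dimension at most $\lceil D/\delta\rceil$, error at most $\varepsilon+\delta$, and entanglement $O(\log|C|/\delta)$.

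The battery also works with the position-based decoder of Anshu, Jain and Warsi [6]. Let $\mathrm D_{\mathrm H}^{\alpha}(\rho\|\sigma)$ be the largest value of $-\log\operatorname{Tr}\Pi\sigma$ over $0\le\Pi\le I$ with $\operatorname{Tr}\Pi\rho\ge1-\alpha$.

**Theorem 6.** Let $\Psi_{RABC}$ be pure, let $\sigma_C$ be a state whose support contains that of $\Psi_C$, and let $0<\varepsilon<1/7$. Then $C$ can be redistributed with error at most $7\varepsilon$, entanglement $O(\log|C|/\varepsilon)$, and one-way communication at most
$$\frac12\Big(\mathrm D_{\max}(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma_C)-\mathrm D_{\mathrm H}^{\varepsilon^2}(\Psi_{BC}\|\Psi_B\otimes\sigma_C)\Big)+2\log\frac2\varepsilon .$$

Running the protocol designed for an $\varepsilon$-close state adds at most $2\varepsilon$ to the error. This recovers the bound of [6], in the form stated in [7, Theorem 2.11], to within two qubits.

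### Conclusion

The communication bound (1) can be attained with $O(\ell/\varepsilon)$ shared qubits, and some long messages need that many. At exactly this communication, our leading constants $\pi$ and $\pi/2$ differ by a factor of two. Corollary 4 closes the gap once the excess communication tends to infinity, however slowly. Determining the least entanglement for each individual state remains open.

---

## Appendix A: Preliminaries

We use the following standard facts.

**Fact 1.** The purified distance is a metric and does not increase under channels. For unit vectors it is at most their Euclidean distance. By Uhlmann's theorem [25], the distance between two states is attained by their purifications, after an isometry on the purifying register of one of them.

**Fact 2** (see [9, Section II]). If $X$ is Hermitian and supported on the support of $Z=\sum_az_a|a\rangle\langle a|$, then
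$$\Gamma(X\|Z)=\sum_{a,b}\frac{2|X_{ab}|^2}{z_a+z_b}.\tag{3}$$
For states $\tau,\xi$ we have $\mathcal P^2(\tau,\xi)\le\chi/(1+\chi)$, where $\chi=\Gamma(\tau-\xi\|\xi)$.

The variational definition gives three more properties:

- $\Gamma$ does not increase under channels, by the Kadison–Schwarz inequality.
- If $Z'\le tZ$, then $\Gamma(X\|Z)\le t\,\Gamma(X\|Z')$.
- For a state $\rho$, we have $\Gamma(\rho\|Z)\le2^{\mathrm D_{\max}(\rho\|Z)}$.

**Fact 3.** If $X_{PM}\ge0$, then $X_{PM}\le|M|\,X_P\otimes I_M$.

**Fact 4** (Eckart–Young, von Neumann). Let bipartite unit vectors $\psi,\phi$ have squared Schmidt coefficients $p_i,p'_i$ in decreasing order. The largest squared overlap of $\psi$ with a unit vector of Schmidt rank at most $r$ is $\sum_{i\le r}p_i$. Moreover $|\langle\psi|\phi\rangle|\le\sum_i\sqrt{p_ip_i'}$.

**Fact 5** (Haagerup and de la Harpe [23]). Let $C$ be a contraction on a Hilbert space with $C^m=0$, $m\ge2$. Then $|\langle v,Cv\rangle|\le\cos\frac\pi{m+1}$ for every unit vector $v$.

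**Fact 6** (Hayashi and Nagaoka [24]). For $0\le X\le I$ and $Y\ge0$,
$$I-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le2(I-X)+4Y.$$

The next lemma removes large eigenvalues from a dominating operator.

**Lemma 2.** Suppose $\rho_{PM}\le\rho_P\otimes v$, where $v\geq0$ has at most $t$ eigenvalues greater than $t$. Then $\rho_{PM}\le\rho_P\otimes2\min\{v,t\}$.

*Proof.* Let $\Pi$ project onto the eigenvectors with eigenvalue greater than $t$. Then $\rho\le2\Pi\rho\Pi+2\Pi^\perp\rho\Pi^\perp$. Fact 3, applied on the range of $\Pi$, gives $\Pi\rho\Pi\le t\rho_P\otimes\Pi$. The hypothesis gives $\Pi^\perp\rho\Pi^\perp\le\rho_P\otimes\Pi^\perp v$. ∎

## Appendix B: A convex-split lemma with a battery

*Proof of Lemma 1.* Restrict $P$ to the support of $\rho_P$. Write $w=\sum_mw_m|m\rangle\langle m|$ and $p_m=\langle m|\rho_M|m\rangle$.

**Prices and levels.** Put
$$h_m=\Big\lceil\frac{-\log w_m}\eta\Big\rceil,\qquad h_*=\Big\lceil\frac{-\sum_mp_m\log w_m}\eta\Big\rceil .$$
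The two rounding errors differ by at most one. Minkowski's inequality therefore gives
$$\Big(\sum_mp_m(h_m-h_*)^2\Big)^{1/2}\le\frac{s+\eta}\eta.\tag{4}$$

Let $x_0$ be the least integer with $2^{\eta x_0}\ge\frac4\eta\max\{D,1/\mu\}$, and let $W=\lceil\pi(s+\eta)/(\eta\gamma)\rceil$. The *initial levels* are the integers $x$ with $x_0<x<x_0+W$. On them define
$$f(x)=\sqrt{\frac2W}\,\sin\frac{\pi(x-x_0)}W,$$
and set $f=0$ on all other integers. Then $\sum_xf(x)^2=1$ and $\sum_xf(x)f(x+1)=\cos(\pi/W)$. A unit shift thus moves $f$ by at most $\pi/W$ in Euclidean norm. For integers $h,h'$ it follows that
$$\|f(\cdot+h)-f(\cdot+h')\|_2\le\pi|h-h'|/W.\tag{5}$$

The *final levels* are the integers $y=x-h$, where $x$ is an initial level and $\min_mh_m\le h\le\max_mh_m$. They satisfy $2^{\eta y}\ge\mu2^{\eta x_0}\ge4/\eta$. Take spaces $E_x$ and $T_y$ of dimensions
$$N_x=\lceil2^{\eta x}/D\rceil,\qquad N'_y=\lfloor2^{\eta y}\rfloor .$$
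By the choice of $x_0$,
$$2^{\eta x}\le DN_x\le(1+\tfrac\eta4)2^{\eta x},\qquad(1-\tfrac\eta4)2^{\eta y}\le N'_y\le2^{\eta y}.\tag{6}$$

Set $E=\bigoplus_xE_x$, $T=\bigoplus_yT_y$ and $\omega=\bigoplus_xf(x)^2I_{E_x}/N_x$. Summing a geometric series gives
$$|E|\le\frac{5}{4D}\cdot\frac{2^{\eta(x_0+W)}}{2^\eta-1}\le\frac{20}{\eta^2\ln2}\max\Big\{1,\frac1{D\mu}\Big\}2^{\pi(s+\eta)/\gamma}.$$
Since $20/\ln2<32$, this proves (2).

**The ideal output.** Let $T'$ be a copy of $T$, and let $|t_y\rangle$ be maximally entangled between $T_y$ and its copy. Put $F_y=\sum_mf(y+h_m)|m\rangle\langle m|$, so that $\sum_yF_y^2=I$. Define the unit vectors
$$|\Omega\rangle=\sum_yF_y|\Phi\rangle\otimes|t_y\rangle,\qquad|\theta'\rangle=\sum_yf(y+h_*)|t_y\rangle .$$
By (4) and (5),
$$\big\||\Omega\rangle-|\Phi\rangle|\theta'\rangle\big\|^2=\sum_mp_m\|f(\cdot+h_m)-f(\cdot+h_*)\|_2^2\le\gamma^2 .$$
Also $\Omega_{PMT}=\mathcal C(\rho)$ for the channel $\mathcal C(X)=\bigoplus_yF_yXF_y\otimes I_{T_y}/N'_y$.

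**The isometries.** For each initial level put $S_x=\bigoplus_m|m\rangle\otimes T_{x-h_m}$. These subspaces are mutually orthogonal, and their sum $S$ supports $\Omega_{MT}$. Since $2^{-\eta h_m}\le w_m$,
$$\dim S_x\le2^{\eta x}\operatorname{Tr}w\le DN_x .$$
So we may choose independent Haar-random isometries $V_x:S_x\to Q\otimes E_x$. Let $U_1,\dots,U_n$ be independent copies of $\bigoplus_xV_x$, and put $\tau_j=\operatorname{Tr}_Q(U_j\Omega_{PMT}U_j^\dagger)$.

Averaging over $U_j$ removes the off-diagonal blocks and depolarizes each diagonal block. The block of $\Omega_{PMT}$ on $P\otimes S_x$ has marginal $f(x)^2\sum_m\langle m|\rho|m\rangle=f(x)^2\rho_P$ on $P$. Hence
$$\mathbb E\tau_j=\xi .\tag{7}$$

Define
$$\zeta=\rho_P\otimes\bigoplus_x\frac{f(x)^2}{DN_x}I_{S_x}.$$
On $P\otimes|m\rangle\otimes T_{x-h_m}$, the operator $\mathcal C(\rho_P\otimes w)$ equals $\zeta$ times $w_mDN_x/N'_{x-h_m}$. By (6), this factor lies between $1$ and $2^\eta\frac{1+\eta/4}{1-\eta/4}\le4^\eta$. Therefore
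$$\zeta\le\mathcal C(\rho_P\otimes w)\le4^\eta\zeta .\tag{8}$$

**Proof of (a).** For any operator $Z:S_{x'}\to S_x$, the random operator $Y=\operatorname{Tr}_Q(V_xZV_{x'}^\dagger)$ satisfies
$$\mathbb E\|Y-\mathbb EY\|_2^2\le\|Z\|_2^2/D.\tag{9}$$
To see this, note that $\|\operatorname{Tr}_QX\|_2^2$ is $D$ times the squared norm of the projection of $X$ onto the operators of the form $I_Q\otimes X'$. There are two cases.

- If $x\ne x'$, the two unitary groups act irreducibly on the operators from $QE_{x'}$ to $QE_x$. By Schur's lemma, the projection keeps on average a fraction $1/D^2$ of the squared norm.
- If $x=x'$, the multiple of the identity contributes only to $\mathbb EY$. The traceless operators form an irreducible space, and the fraction kept is $(N_x^2-1)/(D^2N_x^2-1)\le1/D^2$.

This proves (9).

Now split $\Omega_{PMT}$ into blocks indexed by two eigenvectors of $\rho_P$ and two initial levels. For a given eigenvector and level, both $\xi$ and $\zeta$ are scalar, and the scalar for $\xi$ is $D$ times that for $\zeta$. Applying (9) to every block in (3) gives
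$$\mathbb E\,\Gamma(\tau_j-\xi\|\xi)\le\frac{\Gamma(\Omega_{PMT}\|\zeta)}{D^2}\le\frac{4^\eta\,\Gamma(\rho\|\rho_P\otimes w)}{D^2}.$$
The second inequality uses (8) and Fact 2.

The operators $\tau_j-\xi$ are independent and centred, and (3) is a quadratic form. Hence $\mathbb E\,\Gamma(\tau-\xi\|\xi)\le\lambda$. Fact 2 and concavity of $\chi/(1+\chi)$ give (a).

**Proof of (b).** Put $K=\lambda n$. By (8), $\Omega_{PMT}\le K\zeta$. Since $D=1$, we also have $U_j\zeta U_j^\dagger\le\xi$. So $X_j=\xi^{-1/2}\tau_j\xi^{-1/2}$ satisfies $0\le X_j\le KI$ and $\mathbb EX_j=I$. In particular $K\geq1$, and $Y_j=X_j-I$ obeys $\|Y_j\|\le K$ and $\mathbb EY_j^2\le KI$.

Write $\langle X\rangle=\mathbb E\operatorname{Tr}\xi X$ and $Y=\frac1n\sum_jY_j$. Independence gives $\langle Y^2\rangle\le\lambda$ and
$$n^4\langle Y^4\rangle=n\langle Y_1^4\rangle+n(n-1)\big\langle Y_1^2Y_2^2+Y_1Y_2^2Y_1+Y_1Y_2Y_1Y_2\big\rangle .$$
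Here $\langle Y_1^4\rangle\le K^3$. The first two mixed moments are at most $K^2$, and Cauchy–Schwarz bounds the modulus of the third by $K^2$. Thus $\langle Y^4\rangle\le\lambda^3+3\lambda^2\le4\lambda^2$.

Since $\tau=\xi^{1/2}(I+Y)\xi^{1/2}$,
$$\mathrm F(\tau,\xi)=\|\sqrt{I+Y}\,\xi\|_1\ge\operatorname{Tr}\xi\sqrt{I+Y}.$$
As $\operatorname{Tr}\xi Y=0$, this gives
$$\mathcal P^2(\tau,\xi)\le2-2\mathrm F(\tau,\xi)\le\operatorname{Tr}\xi(\sqrt{I+Y}-I)^2 .$$
For $y\ge-1$ we have $|\sqrt{1+y}-1|\le(|y|+y^2)/2$. Minkowski's inequality for the spectral distribution of $Y$ now yields
$$\big(\mathbb E\,\mathcal P^2(\tau,\xi)\big)^{1/2}\le\tfrac12\langle Y^2\rangle^{1/2}+\tfrac12\langle Y^4\rangle^{1/2}\le\tfrac12\sqrt\lambda+\lambda.\qquad∎$$

*Connection to previous work.* Flattening a spectrum before decoupling is the approach of [5, 10]. Entanglement batteries appear in [21]. Levels of rank $\lfloor2^{\eta y}\rfloor$, packed by Kraft's inequality, are used in [22] to transmit a state coherently in a study of entanglement cost. Sine amplitudes are familiar from quantum clocks [20] and from embezzlement [19]. Estimate (9) is a block form of the usual decoupling calculation [3], and its use with $\Gamma$ follows [9].

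What Lemma 1 adds is a separation of the two errors. Splitting $\Omega$, in place of $\Phi\otimes\theta'$, makes (7) exact for any amplitudes $f$. The battery can then be optimized without increasing the communication.

## Appendix C: Compression of a one-way message

Fix the isometries of Lemma 1, with $P=RB$. The vector
$$|\tau\rangle=\frac1{\sqrt n}\sum_j|j\rangle_J\otimes U_j|\Omega\rangle$$
purifies $\tau_{PE}$, with purifying registers $JAT'Q$. Consider the following protocol.

1. Alice and Bob share a purification of $\omega$, with Bob holding $E$. The state of $RBE$ is $\xi$.
2. Alice applies an isometry from Fact 1. The global state is now within $\mathcal P(\tau,\xi)$ of $|\tau\rangle$, up to a local ancilla.
3. Alice measures $J$, and sends the outcome $j$ and the register $Q$.
4. Bob applies a channel that inverts $U_j$. The parties discard $T'T$.

On the exact state $|\tau\rangle$, steps 3 and 4 produce $|\Omega\rangle$ before the discarding. By Fact 1, the error is at most
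$$\mathcal P(\tau,\xi)+\gamma.\tag{10}$$
Some choice of the isometries satisfies whichever bound of Lemma 1 we use.

*Proof of Theorem 1.* Let $d=|M|$ and $D_0=\lceil2^{k/2}/\varepsilon\rceil$. If $D_0\ge d$, Alice sends $M$ itself. So assume $D_0<d$, which implies $\ell>\log(1/\varepsilon)$ and $\ell>1$.

Choose a state $\sigma$ with $\rho\le2^k\rho_P\otimes\sigma$. Apply Lemma 1 with $D=1$, $n=D_0^2$ and
$$\eta=\min\{\tfrac1{100},\tfrac1\ell\},\qquad w=(1-\eta)\sigma+\eta\frac Id,\qquad\mu=\frac\eta d,\qquad s=\frac12\log\frac d\eta .$$
This value of $s$ is valid because the spectrum of $w$ lies in $[\eta/d,1]$. Since $4^\eta/(1-\eta)\le1+3\eta$, we may take $\lambda=(1+3\eta)\varepsilon^2$.

- If $\varepsilon\le1/4$, part (b) gives $\mathcal P(\tau,\xi)\le\varepsilon(\frac12+\varepsilon+2\eta)$. Take $\gamma=\varepsilon(\frac12-\varepsilon-2\eta)$.
- If $\varepsilon>1/4$, part (a) gives $\mathcal P^2(\tau,\xi)\le1.03\,\varepsilon^2/(1+1/16)\le(0.99\,\varepsilon)^2$. Take $\gamma=\varepsilon/100$.

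In both cases (10) is at most $\varepsilon$.

Alice sends $j$ by superdense coding. This takes a message of dimension $D_0$ and $\log D_0<\ell$ further shared qubits. By (2), the total entanglement is at most
$$\frac{\pi}{2\gamma}\Big(\ell+\log\frac1\eta+2\eta\Big)+2\ell+3\log\frac1\eta+5=O(\ell/\varepsilon).$$
As $\varepsilon\to0$, the inequality $\ell>\log(1/\varepsilon)$ forces $\eta\to0$ and $\log(1/\eta)=o(\ell)$. Then $\gamma=(\frac12-o(1))\varepsilon$, and the bound is $(\pi+o(1))\ell/\varepsilon$. All parameters of the shared state are functions of $\ell,k,\varepsilon$. ∎

*Remark.* For any state $\sigma$, take $w=(\sigma+I/d)/2$, $n=\eta=1$ and $\gamma=\varepsilon/2$ in part (a). This gives error $\varepsilon$ and entanglement $O(\ell/\varepsilon)$ with communication
$$\tfrac12\log\Gamma(\rho\|\rho_P\otimes\sigma)+\log(1/\varepsilon)+O(1).$$
So the measured collision quantity used in [9] can replace the max-information, at a constant additive cost.

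## Appendix D: Entanglement bounds for message compression

### Lower bound

Communication limits how far a Schmidt spectrum can move. This principle underlies the theory of entanglement spread [15, 16] and the transport bound of Coudron and Harrow [17]. Our hard state superposes two branches that consume different amounts of entanglement, as in [14, 15, 18]. For protocols without communication, [18] proves a bound of order $1/\varepsilon$ for such a task. We obtain the dependence on $q$ and the sharp constant by turning the transport constraint into a nilpotent contraction.

Let $\psi$ be a bipartite unit vector with squared Schmidt coefficients $p_1\ge p_2\ge\cdots$. Draw $i$ with probability $p_i$, draw $r$ uniformly from $(i-1,i)$, and set $Z_\psi=\log r$.

For random variables $X,Y$ with densities $a,b$, let $\angle(X,Y)=\arccos\int\sqrt{ab}$. This is the angle between $\sqrt a$ and $\sqrt b$ in $L^2(\mathbb R)$, so it obeys the triangle inequality. Write $X\preceq Y$ if $\Pr[Y\le z]\le\Pr[X\le z]$ for all $z$.

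**Lemma 3.**

1. $Z_\psi$ is at most the logarithm of the Schmidt rank, and $\Pr[Z_\psi\le-t]\le2^{-t}$ for $t\ge0$.
2. Tensoring $\psi$ with a maximally entangled state of rank $d$ shifts the law of $Z_\psi$ by $\log d$.
3. $\angle(Z_\psi,Z_\phi)\le\arccos|\langle\psi|\phi\rangle|$.
4. Let $\phi=V\psi$, where the isometry $V$ is a sum of at most $2^q$ product operators. Then $Z_\psi-q\preceq Z_\phi\preceq Z_\psi+q$.

*Proof.* The variable $2^{Z_\psi}$ has density $p_{\lceil r\rceil}$, which gives item 1. After tensoring, the density is $p_{\lceil r/d\rceil}/d$, which gives item 2. Item 3 follows from Fact 4.

For item 4, put $G_\psi(r)=\Pr[2^{Z_\psi}\le r]$. This function is concave, and it is linear between consecutive integers. Both $V$ and $V^\dagger$ are contractions that multiply Schmidt rank by at most $2^q$. By Fact 4, for integer $r$,
$$G_\psi(r)\le G_\phi(2^qr),\qquad G_\phi(r)\le G_\psi(2^qr).$$
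Between integers, each left side is linear and each right side is concave. So the inequalities hold for all $r\ge0$. ∎

**Lemma 4.** Let $X,Y$ have densities. Suppose $X\le u$ and $Y\ge-t$ almost surely, with $u+t>0$, and $X+g\preceq Y$ for some $g>0$. Then
$$\angle(X,Y)\ge\frac\pi{\lceil(u+t)/g\rceil+2}.$$

*Proof.* Let $a,b$ be the densities and $G_a,G_b$ the distribution functions. Define $J_a:L^2(0,1)\to L^2(\mathbb R)$ by
$$(J_ah)(z)=\sqrt{a(z)}\,h(G_a(z)).$$
This is an isometry because $G_a(X)$ is uniform. It satisfies $J_a1=\sqrt a$ and $\mathbf 1_{(-\infty,z]}J_a=J_a\mathbf 1_{(0,G_a(z)]}$. Define $J_b$ in the same way.

Since $G_b(z+g)\le G_a(z)$,
$$\mathbf 1_{(-\infty,z+g]}\,J_bJ_a^\dagger\,\mathbf 1_{(z,\infty)}=J_b\,\mathbf 1_{(0,G_b(z+g)]}\mathbf 1_{(G_a(z),1)}\,J_a^\dagger=0 .$$
So the contraction $C=\mathbf 1_{(-\infty,u]}J_bJ_a^\dagger$ raises the lower end of a function's support by at least $g$. Every function in its range is supported in $[-t,u]$. Hence $C^{m+1}=0$ for $m=\lceil(u+t)/g\rceil$.

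Finally, $\langle\sqrt a,C\sqrt a\rangle=\int\sqrt{ab}$. Fact 5 bounds this by $\cos\frac\pi{m+2}$. ∎

*Proof of Theorem 2.*

**The state.** Let $d=2^\ell$ and $\kappa=\lfloor\sqrt{2^k-1}\rfloor$. Then $1\le\kappa\le d$. Also $2^k<(\kappa+1)^2+1\le5\kappa^2$, so $\log\kappa\ge k/2-2$. Define $|\Phi\rangle=(|\Phi_0\rangle+|\Phi_1\rangle)/\sqrt2$, where
$$|\Phi_0\rangle=\frac1{\sqrt\kappa}\sum_{i=1}^\kappa|i\rangle_R|0\rangle_A|i\rangle_M,\qquad|\Phi_1\rangle=\frac1{\sqrt d}\sum_{i=1}^d|0\rangle_R|i\rangle_A|i\rangle_M .$$
With $\Pi=\sum_{i=1}^{\kappa}|i\rangle\langle i|_M$, we have $\Phi_{RM}\le\Phi_R\otimes(\kappa\Pi+I/d)$. Hence $\mathrm I_{\max}(R:M)\le\log(\kappa^2+1)\le k$.

**Both branches leave nearly the same state behind.** Take a protocol with shared state $\theta$ and entanglement $e$, and purify its local operations. Expanding each message in a basis writes the resulting isometry $V$ as a sum of at most $2^q$ product operators. The error bound gives a unit vector $\theta'$ on the discarded registers with
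$$|\langle\Phi\otimes\theta'|V|\Phi\otimes\theta\rangle|\ge\sqrt{1-\varepsilon^2}.$$

For $i=0,1$, put $\phi_i=V(\Phi_i\otimes\theta)$ and $\alpha_i=\arccos|\langle\Phi_i\otimes\theta'|\phi_i\rangle|$. The branches have orthogonal supports on $R$, which $V$ does not touch. Therefore $(\cos\alpha_0+\cos\alpha_1)/2\ge\sqrt{1-\varepsilon^2}$. Concavity of the cosine on $[0,\pi/2]$ gives
$$\alpha_0+\alpha_1\le2\arcsin\varepsilon.\tag{11}$$

**The branches move the spectrum by different amounts.** Take Schmidt decompositions across the cut that separates Alice from Bob and Referee. By item 2 of Lemma 3, the variables $Z$ have the following laws.

| Branch | Input | Target |
|---|---|---|
| $0$ | $Z_\theta+\log\kappa$ | $Z_{\theta'}$ |
| $1$ | $Z_\theta$ | $Z_{\theta'}+\ell$ |

Set $X=Z_{\phi_1}-\ell$ and $Y_0=Z_{\phi_0}$. By item 3, these are within angles $\alpha_1$ and $\alpha_0$ of $Z_{\theta'}$, respectively. So (11) gives $\angle(X,Y_0)\le2\arcsin\varepsilon$. By item 4,
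$$X\preceq Z_\theta+q-\ell,\qquad Z_\theta+\log\kappa-q\preceq Y_0 .$$
It follows that $X\le u$ and $X+g\preceq Y_0$, where
$$u=e+q-\ell,\qquad g=\ell+\log\kappa-2q\ge\Delta-2 .$$

**Conclusion.** Let $t=4\log(1/\varepsilon)$, and let $Y$ be $Y_0$ conditioned on $Y_0>-t$. Then $Y_0\preceq Y$, and item 1 gives $\angle(Y_0,Y)\le\arcsin\varepsilon^2$. Using $\arcsin x\le x+x^3/5$ on $[0,1/3]$, we get
$$\angle(X,Y)\le2\varepsilon+1.2\,\varepsilon^2<\pi/2 .$$
The supports must therefore overlap, so $u+t>0$. This proves the theorem when $g\le0$.

When $g>0$, Lemma 4 gives
$$\frac{u+t}g+3\ge\frac\pi{2\varepsilon+1.2\,\varepsilon^2}\ge\frac\pi{2\varepsilon}-1 .$$
Thus $e\ge\ell-q+(\frac\pi{2\varepsilon}-4)g-t$. The coefficient of $g$ is positive and $g\ge[\Delta-2]_+$, which completes the proof. ∎

Free shared randomness does not affect this bound. The squared fidelity with $\Phi$ is linear in the output, so the randomness can be fixed to its best value.

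### Upper bound

Additional communication lets us choose weights with a smaller spread.

*Proof of Theorem 3.* Put $K=2^k$, $D=2^q$ and $d=2^\ell$. Choose $\sigma$ with $\rho\le K\rho_P\otimes\sigma$. At most $\sqrt K$ eigenvalues of $K\sigma$ exceed $\sqrt K$. So Lemma 2 gives $\rho\le\rho_P\otimes v$ for $v=2\min\{K\sigma,\sqrt K\}$. Define
$$w=\max\Big\{\frac{4v}{(\delta D)^2},\ \frac1{2d}\Big\}.$$
Since $\operatorname{Tr}v\le2K$ and $(\delta D)^2\ge16K$, we have $\operatorname{Tr}w\le1$.

The ratio of the extreme eigenvalues of $w$ is at most $\max\{1,16d\sqrt K/(\delta D)^2\}$. We may therefore apply Lemma 1 with
$$\mu=\frac1{2d},\qquad s=\frac12\Big[\Delta+2\log\frac4\delta\Big]_+,\qquad n=1,\qquad\gamma=\eta=\varepsilon-\delta .$$
Fact 2 gives $\Gamma(\rho\|\rho_P\otimes w)\le(\delta D)^2/4$, so part (a) applies with $\lambda=\delta^2$. The protocol of Appendix C sends only $Q$, and its error is at most $\delta+\gamma=\varepsilon$. By (2), its entanglement is at most
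$$\ell+1-q+\frac{\pi s}{\gamma}+\pi+2\log\frac1\gamma+5 ,$$
which is within the stated bound. ∎

*Proof of Corollary 4.* In both parts the hypotheses imply $k\le2\ell$, so Theorem 2 gives the lower bounds.

For (i), apply Theorem 3 with $\delta=\max\{\varepsilon^2,\,2^{k/2+2-q}\}$. The hypotheses give $\delta=o(\varepsilon)$ and $\log(4/\delta)=o(\Delta)$.

For (ii), note that $q-k/2=\ell-q-\Delta\ge2\log(8/\varepsilon)$. So Theorem 3 applies with $\delta=\varepsilon/2$, and the bracket vanishes. ∎

## Appendix E: State splitting and state redistribution

*Proof of Corollary 5.* Let $Q$ be the message of the given protocol, and let $\omega$ be Bob's marginal of the shared state. By Fact 3, the state of Referee and Bob just after $Q$ arrives is at most $D^2\,\Psi_R\otimes\omega\otimes I_Q/D$. Bob's channel preserves this inequality. Hence the output $\rho'_{RC}$ satisfies
$$\mathrm I_{\max}(R:C)_{\rho'}\le2\log D,\qquad\rho'_R=\Psi_R .$$
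This is the usual converse argument [5, 26].

By Fact 1, $\rho'_{RC}$ has a purification on $RAA'C$ within $\varepsilon$ of $\Psi\otimes|0\rangle_{A'}$. The two states have the same marginal on $R$, so Alice can prepare this purification exactly from $\Psi$. She then applies Theorem 1 with $k=2\log D$ and error $\delta$, and discards $A'$. ∎

*Proof of Theorem 6.* Put $P=RB$, $M=C$, $\rho=\Psi_{RBC}$, $d=|C|$ and $K=2^{\mathrm D_{\max}(\rho\|\rho_P\otimes\sigma)}$. Let $\Pi_{BC}$ be an optimal test for $\mathrm D_{\mathrm H}^{\varepsilon^2}$, and set
$$G=K\operatorname{Tr}\Pi(\Psi_B\otimes\sigma)\ge1-\varepsilon^2,\qquad D_0=\Big\lceil\frac{2\sqrt{2G+1}}{\varepsilon^2}\Big\rceil .$$
For $\varepsilon<1/7$ we have $D_0\le4\sqrt G/\varepsilon^2$, so a message of dimension $D_0$ meets the stated bound. If $D_0\ge d$, Alice sends $C$. Assume from now on that $D_0<d$.

**Parameters.** Let $v=2\min\{K\sigma,d\}+I/d$, $K'=\operatorname{Tr}v$ and $w=v/K'$. Then $K'\le3d^2$, and Lemma 2 gives $\rho\le K'\rho_P\otimes w$. Also
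$$\operatorname{Tr}\Pi(\Psi_B\otimes w)\le\beta:=(2G+1)/K'.$$
Put $b=\lceil\varepsilon^2/\beta\rceil$ and $n=bD_0^2$, so that $n\ge4K'/\varepsilon^2$.

Apply Lemma 1 with $D=\eta=1$, $\gamma=\varepsilon$, $\mu=1/(3d^3)$ and $s=\frac12\log(3d^3)$. This gives $\log|E|=O(\log d/\varepsilon)$ and $\mathbb E\,\mathcal P^2(\tau,\xi)\le\varepsilon^2$.

**Protocol.** Divide the $n$ indices into $D_0^2$ groups of size $b$. Alice acts as in Appendix C, but sends only the group containing $j$. Superdense coding uses $\log D_0<\log d$ further shared qubits.

Extend each $U_i$ by zero outside $S$, and define the test $\Pi_i=U_i(\Pi_{BC}\otimes I_T)U_i^\dagger$ on $BE$. Let $\Sigma$ be the sum of the tests in the announced group, and put $\Lambda_i=\Sigma^{-1/2}\Pi_i\Sigma^{-1/2}$. Bob measures with Kraus operators $\sqrt{\Lambda_i}$, completed by a failure outcome. On outcome $i$ he inverts $U_i$.

**Error.** Since $\big\||\Omega\rangle-|\Psi\rangle|\theta'\rangle\big\|\le\varepsilon$,
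$$\operatorname{Tr}(I-\Pi_j)\tau_j=\big\|\sqrt{I-\Pi}\,|\Omega\rangle\big\|^2\le4\varepsilon^2 .$$
For $i\ne j$, independence, (7) and $U_i^\dagger\xi U_i=\zeta$ give $\mathbb E\operatorname{Tr}\Pi_i\tau_j=\operatorname{Tr}\Pi\zeta$. Each $F_y$ commutes with $w$, so $\operatorname{Tr}_T\mathcal C(\rho_P\otimes w)=\rho_P\otimes w$. By (8), $\operatorname{Tr}\Pi\zeta\le\beta$. Fact 6 now gives
$$\mathbb E\operatorname{Tr}(I-\Lambda_j)\tau_j\le8\varepsilon^2+4(b-1)\beta\le12\varepsilon^2 .$$

On input $U_j|\Omega\rangle$, Bob's operation produces a state whose squared fidelity with $\Omega$ is at least
$$\big(\operatorname{Tr}\sqrt{\Lambda_j}\,\tau_j\big)^2\ge1-2\operatorname{Tr}(I-\Lambda_j)\tau_j .$$
Decoding therefore contributes an expected squared distance of at most $24\varepsilon^2$. Adding the errors of the split, the decoder and the battery, the expected total error is at most $\varepsilon+\sqrt{24}\,\varepsilon+\varepsilon<7\varepsilon$. Some choice of the isometries attains this bound. ∎
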